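# ON THE TEST LENGTH NEEDED TO DETECT MEASUREMENT BIAS FROM MANIFEST VARIABLES

Claude

*Autonomous unpublished manuscript*

An item is studied for bias using $r$ unbiased anchor items and $N$ examinees from each of two groups. Even if ability were observed, no bias of smaller order than $N^{-1/2}$ could be detected. The test length needed to reach this limit is determined. When the response functions and the reference ability density are analytic but unknown, a length of order $(\log N)^2$ is necessary and sufficient. Sufficiency is established for an explicit weighted comparison of pairs of examinees, which estimates no item or person parameter. Necessity holds even when the anchor response functions and both ability distributions are known. In contrast, every procedure that uses the anchors only through their total score needs a length of at least order $\sqrt N$. For response functions that are merely monotone, a second weighting gives a test that keeps its level for all ability distributions in finite samples, and its power is of optimal order when $\log N\le\sqrt r$.

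Key words: measurement bias, differential item functioning, reliability, elementary symmetric functions, monotone homogeneity, minimax testing.

## Introduction

An item $Y$ is unbiased when examinees of equal latent ability $W$ respond to it in the same way, whichever group they belong to. Since $W$ is unobserved, the usual procedures for differential item functioning (DIF) compare examinees who have the same test score $Z$. The Mantel-Haenszel procedure (Holland & Thayer, 1988), standardization (Dorans & Kulick, 1986), and logistic regression (Swaminathan & Rogers, 1990) are of this kind. Wallin and Huang (2026) give a current review.

Zwick (1990) and Meredith and Millsap (1992) showed that substituting $Z$ for $W$ can produce spurious DIF when the groups differ in ability. Meredith and Millsap identified two practical exceptions, the Rasch model and very long tests. They left open how reliable a test must be for accurate detection, and they expected progress to come from latent variable models.

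This paper answers their question in terms of the test length $r$ and the sample size $N$. For ordinary dichotomous items, one minus the reliability of $Z$ is of order $1/r$. There are three conclusions.

1. For analytic models, a manifest index equals a positively weighted average of the true bias, up to an error exponentially small in $r$ (Theorem 1). Bias of order $N^{-1/2}$ is detectable if and only if $r$ is at least of order $(\log N)^2$ (Theorem 2).
2. Any procedure based on the total score needs $r$ to be at least of order $\sqrt N$ for the same task (Theorem 3).
3. For monotone models, measurement invariance implies an exact manifest inequality that yields a test of optimal order (Theorems 4 and 5).

The closest psychometric procedure is SIBTEST (Shealy & Stout, 1993), which applies a regression correction for the error in $Z$. Ligtvoet (2015) tests an ordinal version of invariance using sum scores. The closest theory concerns causal inference from many proxies with unknown response functions (Deaner, Hsiang, & Zeleneev, 2026; Feng, 2026). Those authors allow more general latent structures, but need the number of proxies to grow quickly with $N$; in Feng's theory it grows faster than $\sqrt N$. Corrections of high order are available when the likelihood is specified (Dhaene & Weidner, 2023).

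Several ingredients below are borrowed: kernel-weighted pairwise differences (Ahn & Powell, 1993), weights whose conditional expectation is a kernel in the unobserved variable (Stefanski & Carroll, 1990), and Gaussian damping of a band-limited kernel (Qian, 2003). The lower bounds in Theorems 2 and 5 use moment matching, as Vinayak, Kong, Valiant, and Kakade (2019) do for binomial mixtures. The new step is a weight that needs no knowledge or estimate of the error distribution.

## Preliminary Definitions

Let $X=(X_1,\dots,X_r)$ be the anchor item scores and $Y$ the studied item score, all with values in $[0,1]$. Put $Z=r^{-1}\sum_jX_j$. Unprimed variables belong to a reference examinee, and primed variables to an independent focal examinee. Throughout, $W$ is univariate, the $r+1$ items are locally independent given $W$ in each group, and the anchors are unbiased:
$$E(X_j\mid W=w)=E(X_j'\mid W'=w)=p_j(w).$$
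Write $f_0(w)=E(Y\mid W=w)$ and $f_1(w)=E(Y'\mid W'=w)$. The item is *unbiased* if $f_0=f_1$, which for dichotomous $Y$ is measurement invariance. It has *bias of size* $\beta$ if $f_1\le f_0$ on the support of $W'$ and
$$\beta=E\{f_0(W')-f_1(W')\}.$$
This is the unidirectional bias of Shealy and Stout (1993).

Fix a constant $B$, larger than a suitable absolute constant. A model is *regular* if

i. $W$ is on the true score scale, $r^{-1}\sum_jp_j(w)=w$;

ii. $W$ and $W'$ have densities $g_0,g_1\le B$; and

iii. $g_0\ge1/B$ and $|dg_0/dw|\le B$ within distance $1/B$ of the support of $W'$.

A model is *analytic* if it is regular and $p_1,\dots,p_r,f_0,g_0$ extend to analytic functions bounded by $B$ on the complex disc of radius $1/B$ about each point in the support of $W'$. No smoothness is asked of $f_1$ or $g_1$, so the focal group may arise by quite arbitrary selection. A model, regular or not, is *monotone* if $p_1,\dots,p_r,f_0$ are nondecreasing.

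We observe $N\ge2$ independent examinees from each group. Fix $\alpha\in(0,1/4]$. The *detection limit* $\beta_A(r,N)$ is the infimum of the numbers $t$ for which some test has level $\alpha$ over all unbiased analytic models, and power at least $1-\alpha$ against all analytic models with bias of size at least $t$. The limit $\beta_M(r,N)$ is defined likewise, with level required over *all* unbiased monotone models and power against regular monotone models. Both limits are at most 1. Every test is admitted, including tests that fit latent variable models.

The letters $c$ and $C$ denote positive constants depending at most on $B$, $\alpha$, and the kernel in use.

For a weight function $\kappa$, define
$$U=\frac1{N^2}\sum_{l=1}^N\sum_{m=1}^N(Y_l-Y_m')\,\kappa(X_{(l)}-X'_{(m)}),\tag{1}$$
where $l$ and $m$ index examinees. The Mantel-Haenszel numerator is a similar sum, restricted to pairs with equal scores. Put $D=X-X'$ and $K(w,w')=E\{\kappa(D)\mid W=w,W'=w'\}$. Local independence gives
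$$E(U)=E[\{f_0(W)-f_1(W')\}K(W,W')].\tag{2}$$

The weights are built from the elementary symmetric functions $e_0=1,e_1,\dots,e_r$. For an entire function $k$ and a vector $b$, let
$$k[b]=\sum_{n=0}^rk^{(n)}(0)\,e_n(b_1,\dots,b_r).$$
This is the Taylor series of $k(\sum_j b_j)$ after deletion of every term with a repeated index. It is affine in each $b_j$. Hence, for any bandwidth $h\in(0,1]$,
$$E\{k[D/(rh)]\mid W=w,W'=w'\}=k[b],\qquad b_j=\frac{p_j(w)-p_j(w')}{rh}.\tag{3}$$
Finally, write $k_\varepsilon(x)=k(x)e^{-\varepsilon x^2/2}$ and $L=1/(rh^2)$.

## Basic Lemmas

The first lemma bounds the effect of deleting the repeated terms.

**Lemma 1.** Suppose $k(x)=\int\chi(\eta)e^{i\eta x}d\eta$, where $\chi$ vanishes outside $[-T,T]$ and its $M$th distributional derivative is a finite measure. Let $b$ be real, $x=\sum b_j$, and $q=\sum b_j^2$. If $0<\varepsilon\le1$ and $q\varepsilon\le1/6$, then, with $c_0=\tfrac32(T+1)^2$,
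$$|k_\varepsilon[b]|\le Ce^{c_0q-\varepsilon x^2/8}(1+|x|)^{-M},\tag{4}$$
$$|k_\varepsilon[b]-k_\varepsilon(x)|\le Cq\,e^{c_0q-\varepsilon x^2/8}(1+|x|)^{-M}.\tag{5}$$

**Proof.** Let $\Gamma$ be standard normal and $\gamma=\sqrt\varepsilon\,\Gamma$. Since $k_\varepsilon(x)=E\int\chi(\eta)e^{i(\eta+\gamma)x}d\eta$,
$$k_\varepsilon[b]=E\int\chi(\eta)\prod_j\{1+i(\eta+\gamma)b_j\}\,d\eta.\tag{6}$$
For complex $z$ we have $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$, or
$$|(1+z)e^{-z}|\le e^{|z|^2/2}.\tag{7}$$
Thus $A(\zeta)=\prod_j(1+\zeta b_j)e^{-\zeta b_j}$ satisfies $|A(\zeta)|\le e^{q|\zeta|^2/2}$. Also,
$$|A(\zeta)-1|\le3q|\zeta|^2e^{q|\zeta|^2/2}.$$
For $q|\zeta|^2\le1$ this follows from Schwarz's lemma, because $A-1$ has a double zero at the origin. For $q|\zeta|^2>1$ it is immediate.

Shifting the contour of a normal integral gives
$$E\{e^{i\gamma x}F(\gamma)\}=e^{-\varepsilon x^2/2}EF(\gamma+i\varepsilon x)\tag{8}$$
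for complex $x$ and entire $F$ of exponential type. The quantities in (4) and (5) therefore equal
$$e^{-\varepsilon x^2/2}\int\chi(\eta)e^{i\eta x}\,ER(\zeta)\,d\eta,\qquad\zeta=i(\eta+\gamma+i\varepsilon x),$$
with $R=A$ and $R=A-1$, respectively. For complex $|\eta|\le T+1$,
$$q|\zeta|^2/2\le c_0q+\Gamma^2/4+\varepsilon x^2/4,\qquad|\zeta|^2\le C(1+\Gamma^2)e^{\varepsilon x^2/8}.$$
Hence $|ER(\zeta)|\le Ce^{c_0q+3\varepsilon x^2/8}$, with an extra factor $q$ in the second case. By Cauchy's estimates, its first $M$ derivatives in $\eta$ obey the same bounds on $[-T,T]$. Estimate the integral directly if $|x|\le1$, and after $M$ integrations by parts otherwise. $\square$

**Lemma 2.** Suppose $h\ge1/N$ and $|\kappa(D)|\le\Lambda h^{-1}(1+|Z-Z'|/h)^{-2}$. Suppose also that $Z$ and $Z'$ each fall in any closed interval of length $h$ with probability at most $Qh$, where $Q\ge1$. Then the conditional mean of $|\kappa(D)|$ given either examinee is at most $4\Lambda Q$, and
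$$E\kappa(D)^2\le4\Lambda^2Q/h,\qquad\operatorname{Var}(U)\le36\Lambda^2Q^2/N.$$
In a regular model one may take $Q=B(1+2\sqrt L)$.

**Proof.** Summing over intervals of length $h$ bounds the conditional mean by $2\Lambda Q\sum_{n\ge1}n^{-2}\le4\Lambda Q$. The bound on $E\kappa^2$ follows from $|\kappa|\le\Lambda/h$. Decompose the summands of (1) into a mean, a row effect, a column effect, and an interaction. These are uncorrelated, so
$$\operatorname{Var}(U)\le2(4\Lambda Q)^2/N+4\Lambda^2Q/(hN^2)\le36\Lambda^2Q^2/N.$$
Finally, $\operatorname{Var}(Z\mid W)\le1/(4r)$. In a regular model, Chebyshev's inequality therefore bounds the probability of an interval of length $h$, in either group, by
$$B\Big[h+2\int_0^\infty\min\{1,1/(4rt^2)\}\,dt\Big]=Bh(1+2\sqrt L).\qquad\square$$

The last lemma supplies models that no test can separate. Put $\bar f(w)=1/4+w/2$.

**Lemma 3.** Let $\varphi$ be orthogonal on $[0,1]$ to all polynomials of degree less than $n$. Suppose $|\varphi|\le1/4$, and $\varphi\le-a<0$ on a set $S\subset[1/4,3/4]$ of positive length. Let all items be dichotomous, with $p_j(w)=w$, $W$ uniform on $[0,1]$, and $W'$ uniform on $S$. Consider the models

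I. $f_0=f_1=\bar f+\varphi$;

II. $f_0=\bar f$ and $f_1=\min(\bar f,\bar f+\varphi)$.

Model II has bias of size at least $a$. If $n>r$, or if $16Ne^{-n^2/(r+1)}\int\varphi^2\le1$, then no test has level $\alpha$ under I and power $1-\alpha$ under II.

**Proof.** On $S$, both models have $f_1=\bar f+\varphi$. This gives the size of the bias and shows that the focal data have the same distribution in both.

In the reference group, $(Y,Z)$ is sufficient for the two models. Let $\pi_z(w)=\binom rzw^z(1-w)^{r-z}$. Under II, each cell $\{Y=y,rZ=z\}$ has probability at least $1/\{4(r+1)\}$. Under I, its probability differs from this by $\pm\int\varphi\pi_z$. The chi-square divergence for one examinee is thus at most
$$8(r+1)\sum_z\Big(\int\varphi\pi_z\Big)^2.$$
The operator $\varphi\mapsto(r+1)\sum_z\pi_z\int\varphi\pi_z$ has the Legendre polynomials on $[0,1]$ as eigenfunctions (Derriennic, 1981). Its eigenvalue at degree $m$ is zero for $m>r$, and otherwise is
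$$\prod_{i=1}^m\frac{r+1-i}{r+1+i}\le e^{-m^2/(r+1)}.$$
The divergence is therefore at most $1/(2N)$. The total variation distance between the samples is at most $\frac12(e^{1/2}-1)^{1/2}<1-2\alpha$. $\square$

Now let $f_0=\bar f$, and compare $f_1=\bar f$ with $f_1=\bar f-N^{-1/2}/4$, taking $S=[1/4,3/4]$. Even with ability observed, the divergence for one focal examinee is at most $1/(3N)$. Hence
$$\beta_A,\ \beta_M\ge N^{-1/2}/4.\tag{9}$$

## The Analytic Case

**Matching on the Latent Variable**

In this section we use the weight
$$\kappa(D)=h^{-1}k_\varepsilon[D/(rh)],\qquad k(x)=\frac{2\{\cos(x/2)-\cos x\}}{\pi x^2},\qquad\varepsilon=h/6.\tag{10}$$
For dichotomous anchors, $e_n(D)$ is the coefficient of $\zeta^n$ in $(1+\zeta)^{m_+}(1-\zeta)^{m_-}$. Here $m_+$ counts the anchors passed only by the reference examinee, and $m_-$ those passed only by the focal examinee. Score matching compares the two examinees through $m_+-m_-$, whereas (10) uses both counts.

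The kernel $k$ is that of de la Vallée Poussin, the average of $\sin(tx)/(\pi x)$ over $t\in[1/2,1]$. Its transform is a trapezoid, so Lemma 1 applies with $T=1$ and $M=2$. For both $D/(rh)$ and the vector $b$ in (3) we have $q\le L$, and so $q\varepsilon\le1/6$ when $h\ge1/r$. In particular, Lemma 2 applies with $\Lambda=Ce^{c_0L}$.

**Theorem 1.** There is a constant $C_0$ such that, in every analytic model and for $C_0/r\le h\le1$,
$$\big|E(U)-E[\omega(W')g_0(W')\{f_0(W')-f_1(W')\}]\big|\le Ce^{-c/h},\tag{11}$$
where
$$\omega(w)=\int_0^{1/h}\prod_{j=1}^r\Big(1-\frac\tau r\,\frac{dp_j}{dw}\Big)d\tau$$
lies between $0.4$ and $1$ on the support of $W'$. In particular, with $h=C_0/r$, an unbiased item has $|E(U)|\le Ce^{-cr}$.

**Proof.** Fix $w'$ in the support of $W'$, and let $u$ be $g_0$ or $f_0g_0$. By (2), inequality (11) will follow from
$$\int u(w)K(w,w')\,dw=\omega(w')u(w')+O(e^{-c/h}).\tag{12}$$
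Put $\delta=w-w'$, $x=\delta/h$, $d=1/(2B)$, and $B_1=2B^2$. Take $C_0\ge2B_1^2$, and note that $L\le1/(C_0h)$.

For $|\delta|>d$, (3) and (4) give $|K|\le Ch^{-1}\exp\{c_0L-d^2/(48h)\}$. Since $\int|u|\le1$, this range contributes $O(e^{-c/h})$ once $C_0$ is large.

For complex $|\delta|<1/B$, define $y_j(\delta)=\{p_j(w'+\delta)-p_j(w')\}/\delta$. These functions are analytic, and Schwarz's lemma bounds them by $B_1$. Their average is 1, by condition i and analytic continuation. Let
$$P(z,\delta)=\int_{-1/h}^z\prod_j\{1+\tau y_j(\delta)/r\}\,d\tau,\qquad P_\pm(\delta)=EP\{i(\pm t+\gamma)x,\delta\},$$
with $\gamma$ as in Lemma 1. The functions $P_\pm$ are analytic, and $P_+(0)=P_-(0)=\omega(w')$. Because $b_j=xy_j/r$, the substitution $\tau=i(\eta+\gamma)x$ in (6) shows that $K(w,w')$ is the average over $t\in[1/2,1]$ of
$$\frac{P_+(\delta)-P_-(\delta)}{2\pi i\delta}.$$

Let $\mathcal C_\pm$ be the polygonal path from $-d$ through $\pm id$ to $d$. Move the integral over $[-d,d]$ to $\mathcal C_+$, and then move the term in $P_-$ to $\mathcal C_-$. The second move crosses the pole at zero. With $u$ evaluated at $w'+\delta$,
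$$\int_{-d}^d\frac{u\,(P_+-P_-)}{2\pi i\delta}\,d\delta=\omega(w')u(w')+\int_{\mathcal C_+}\frac{uP_+}{2\pi i\delta}\,d\delta-\int_{\mathcal C_-}\frac{uP_-}{2\pi i\delta}\,d\delta.\tag{13}$$
On both paths $d^2/2\le|\delta|^2\le d^2$ and $|u|\le B^2$. It remains to bound $P_\pm$ on $\mathcal C_\pm$.

Write $G(z)=e^{-z}P(z,\delta)$. By (8),
$$P_\pm(\delta)=e^{\pm itx-\varepsilon x^2/2}\,EG(z),\qquad z=i(\pm t+\gamma)x-\varepsilon x^2.\tag{14}$$
For $\delta=\delta_1+i\delta_2$ on $\mathcal C_\pm$, the first factor has modulus
$$\exp\Big\{-\frac{t|\delta_2|}h-\frac{\delta_1^2-\delta_2^2}{12h}\Big\}\le\exp\Big\{-\frac{|\delta|^2}{12h}\Big\}\le\exp\Big\{-\frac{d^2}{24h}\Big\}.$$

To bound $G(z)$, integrate along the segment from $-1/h$ to $z$. Since $d\le1/2$, we have $|z|\le(2/3+|\gamma|/2)/h$. On the segment, therefore, $|\tau|\le(1+|\gamma|)/h$ and
$$\operatorname{Re}(\tau-z)\le\max(0,|z|-1/h)\le\frac{3\gamma^2}{16h}=\frac{\Gamma^2}{32}.$$
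By (7),
$$\Big|e^{-\tau}\prod_j(1+\tau y_j/r)\Big|\le\exp\Big(\frac{B_1^2|\tau|^2}{2r}\Big)\le\exp\{B_1^2L(1+\gamma^2)\}\le\exp(B_1^2L+\Gamma^2/6).$$
The segment has length at most $2(1+|\gamma|)/h$, so $E|G(z)|\le Ch^{-1}e^{B_1^2L}$. For large $C_0$, (14) is consequently $O(e^{-c/h})$, and (13) gives (12).

Finally, for $0\le\tau\le1/h$ the numbers $s_j=\tau y_j(0)/r$ satisfy $|s_j|\le1/2$, $\sum s_j=\tau$, and $\sum s_j^2\le\tau$. The inequalities $-s-s^2\le\log(1-s)\le-s$ place the integrand of $\omega$ between $e^{-2\tau}$ and $e^{-\tau}$. Hence $0.4\le\omega\le1$. $\square$

Equation (12) says that the weight acts, on average, like exact matching on $W$. The unknown anchor response functions affect the leading term only through the positive factor $\omega$.

The choice $h=r^{-1/2}$ yields a procedure with no unknown constants. Arrange the summands of (1) in an $N\times N$ table. Let $\hat\sigma^2$ be the sample variance of the row means plus that of the column means.

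**Corollary 1.1.** Consider any sequence of analytic models with $E\operatorname{Var}(Y'\mid W')\ge1/B$. Let $h=r^{-1/2}$, $r/(\log N)^2\to\infty$, and $r/N^2\to0$. If the item is unbiased, $\sqrt N\,U/\hat\sigma$ is asymptotically standard normal. If it has bias of size $\beta$ with $\sqrt N\beta\to\infty$, the statistic tends to infinity in probability.

**Proof.** Here $L=1$. By Lemma 2, the row and column effects are uniformly bounded, and $E\kappa^2=O(\sqrt r)=o(N)$. The interaction thus contributes $o_p(N^{-1/2})$ to $U$. Each row or column mean differs from its conditional expectation by $o(1)$ in mean square. Hence $\hat\sigma^2-\sigma^2\to0$ in probability, where $\sigma^2$ is the sum of the variances of the two effects.

Let $\bar\kappa=E\{\kappa(D)\mid X'\}$. By (12), $E(\bar\kappa\mid W')\ge0.3/B$ eventually. Conditioning the column effect on $(X',W')$ gives
$$\sigma^2\ge E\{\bar\kappa^2\operatorname{Var}(Y'\mid W')\}\ge c.$$
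Lindeberg's theorem now shows that $\sqrt N\{U-E(U)\}/\hat\sigma$ is asymptotically standard normal. Both assertions follow from (11), since $\sqrt Ne^{-c\sqrt r}\to0$. $\square$

As an example, take three-parameter logistic items with bounded difficulties, discriminations in a compact subset of $(0,\infty)$, and guessing parameters at most $1/3$. Let ability be normal in both groups. The response functions are uniformly analytic in a strip. The slope of their average is bounded below on bounded intervals and decays at most exponentially. Passing to the true score scale therefore gives an analytic model, with $B$ independent of $r$, if focal ability is confined to a bounded range.

That confinement can itself be achieved with manifest variables. Reserve $r$ further items of the same kind, and retain the focal examinees whose proportion correct on them lies between $0.4$ and $0.9$. This changes only $g_1$. By Hoeffding's inequality, a fraction $O(e^{-cr})=o(1/N)$ of the retained population lies outside a fixed bounded range, so Corollary 1.1 applies. Unequal discriminations and guessing, the two sources of failure in Meredith and Millsap's examples, are both covered.

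**The Required Test Length**

**Theorem 2.** For $r\ge\log N$,
$$\frac c{\sqrt N}\exp\Big\{\frac{c(\log N)^2}r\Big\}\le\beta_A(r,N)\le\frac C{\sqrt N}\exp\Big\{\frac{C(\log N)^2}r\Big\}.\tag{15}$$
For $r\le\log N$,
$$ce^{-Cr}\le\beta_A(r,N)\le Ce^{-cr}.\tag{16}$$
The upper bounds are attained with the weight (10). The lower bounds remain true if all response functions are monotone and $p_1,\dots,p_r,g_0,g_1$ are known.

**Proof.** (Upper bounds) Suppose $\max(C_0/r,1/N)\le h\le1$. Write the bound in (11) as $C_1e^{-c_1/h}$. Lemma 2 bounds the standard deviation of $U$ by $s=C_2e^{c_2L}N^{-1/2}$. Reject when
$$U>C_1e^{-c_1/h}+s/\sqrt\alpha.$$
Under bias of size $\beta$, $E(U)\ge0.4\beta/B-C_1e^{-c_1/h}$. Chebyshev's inequality, applied under each hypothesis, gives
$$\beta_A\le C(e^{-c_1/h}+e^{c_2L}N^{-1/2}).$$

For (15), take $h=2c_1/\log N$. If this value is inadmissible, then $N$ is bounded or $r\le C\log N$. In either case the asserted bound exceeds 1 for large $C$.

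For (16), take $h=C_3/r$ with $C_3\ge\max(1,C_0,2\sqrt{c_2})$. Then $e^{c_2L}N^{-1/2}\le e^{-r/4}$. This value is inadmissible only for bounded $r$, when the bound is again trivial.

(Lower bounds) Let $\mathcal P_n$ be the Legendre polynomial of degree $n$. Laplace's formula (Szegő, 1975, Theorem 8.21.2) states that
$$\mathcal P_n(\cos\theta)=\Big(\frac2{\pi n\sin\theta}\Big)^{1/2}\cos\{(n+\tfrac12)\theta-\tfrac\pi4\}+O(n^{-3/2})$$
uniformly on compact subsets of $(0,\pi)$. It follows that, for every $n\ge1$ and a suitable sign, the function
$$\varphi(w)=\pm v\sqrt n\,\mathcal P_n(2w-1),\qquad v>0,$$
is at most $-cv$ on a subset of $[1/4,3/4]$ of length at least $c$. Here $c$ is absolute; the finitely many small $n$ are covered by reducing it. Also $\int\varphi^2\le v^2/2$.

Suppose $v\le5^{-n}/4$. We have $|\mathcal P_n(z)|\le3^n$ for complex $|z|\le1$, and the derivative of $\mathcal P_n$ is bounded by $n(n+1)/2$ on $[-1,1]$. Hence $|\varphi|\le1/4$, and both models of Lemma 3 are analytic and monotone. They share $p_j$, $g_0$, and $g_1$.

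For (16), take $n=r+1$ and $v=5^{-n}/4$. For (15), take
$$n=\Big\lceil\frac{\log N}8\Big\rceil,\qquad v=\frac1{20\sqrt N}\exp\Big\{\frac{(\log N)^2}{256r}\Big\}.$$
Since $r\ge\log N$,
$$20v\le N^{-1/2+1/256}\le N^{-(\log5)/8}\le5^{1-n}.$$
Since $n^2/(r+1)\ge(\log N)^2/(128r)$, we also have $16Ne^{-n^2/(r+1)}\int\varphi^2\le1/50$. In both cases Lemma 3 gives $\beta_A\ge cv$. $\square$

**Corollary 2.1.** As $N\to\infty$, $\beta_A(r,N)=O(N^{-1/2})$ if and only if $(\log N)^2=O(r)$.

**Proof.** For $r\ge\log N$, use (15). For $r<\log N$, use the last construction with the same $n$ and with $v=N^{-1/2+1/256}/20$. Its conditions still hold, so $\sqrt N\beta_A\ge cN^{1/256}$. $\square$

## Total Score Procedures

Call a test a *total score procedure* if it uses only the group, $Y$, and $Z$ of each examinee. The Mantel-Haenszel, standardization, and logistic regression procedures are included, whether or not $Y$ is added to the matching score. SIBTEST also uses a reliability estimate computed from the separate items, and is not covered.

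**Theorem 3.** If $r$ is sufficiently large and $N\le e^{cr}$, the detection limit of total score procedures over analytic models is at least $1/(40r)$. Consequently, these procedures attain the order $N^{-1/2}$ only if $\sqrt N=O(r)$.

**Proof.** All items will be dichotomous. In the first model, $p_j(w)=w$. Let $\log W$ be uniform on $[-5,-1]$ and $\log W'$ uniform on $[-4,-2]$. Put
$$f_0(w)=f_1(w)=F(\log w),\qquad F(\theta)=\frac14+\frac{(\theta+3)^2}{16}.$$
This model is analytic and unbiased.

Generate $rZ$ as the number of $r$ independent uniform variables on $[0,1]$ that fall below $W$. Let $n=\lfloor r/2\rfloor$, let $T$ be the $(n+1)$th smallest of these variables, and put $\xi=\log\{n/(rT)\}$. By Hoeffding's inequality, the event $\mathcal E=\{|\xi|\le1/4\}$ has probability $1-O(e^{-c_3r})$ for an absolute $c_3>0$. On $\mathcal E$ we have $T>e^{-1}\ge W$ for large $r$.

Given $T$, the $n$ smaller variables form a uniform sample from $[0,T]$. Thus, on $\mathcal E$ and given $(W,T)$, the count $rZ$ is binomial with $n$ trials and success probability
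$$W/T=rW^*/n,\qquad W^*=We^\xi.$$
The same holds in the focal group.

From now on give $\xi$ its conditional distribution given $\mathcal E$. The second model has latent variable $W^*$. Its anchors have $p_j(w)=rw/n$ for $j\le n$ and $p_j(w)=0$ for $j>n$, so $W^*$ is the true score. Its functions $f_0^*$ and $f_1^*$ are the regressions of $F(\log W)$ on $W^*$ in the two groups.

The binomial distribution above depends on $(W,T)$ only through $W^*$. Hence $(Y,Z)$ has the same distribution in the second model as in the first model given $\mathcal E$. The total variation distance between the samples of $(Y,Z)$ is $O(Ne^{-c_3r})$, which is below $1-2\alpha$ when $N\le e^{c_3r/2}$ and $r$ is large.

The second model is analytic. Its densities are bounded, and its focal support has $\log w\in[-4.25,-1.75]$. For $\log w\in[-4.75,-1.25]$, its reference density is $1/(4w)$ and
$$f_0^*(w)=EF(\log w-\xi).$$

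Given $W^*=w$, the focal distribution of $\log W$ is the reference distribution conditioned on $[-4,-2]$. Since $F\le5/16$ on this interval and $F\ge5/16$ outside it, $f_1^*\le f_0^*$. If $\tilde\xi$ is an independent copy of $\xi$, the size of the bias is
$$EF(\log W'+\xi-\tilde\xi)-EF(\log W')=\operatorname{Var}(\xi)/8.$$
Now $T$ has a beta distribution with parameters $n+1$ and $r-n$, so its variance is asymptotic to $1/(4r)$. Conditioning on $\mathcal E$ changes this variance by an exponentially small amount. The logarithm has slope at least 1 on $(0,1]$, so $\operatorname{Var}(\xi)\ge1/(5r)$ for large $r$. This proves the first assertion.

By Corollary 2.1, the order $N^{-1/2}$ requires $(\log N)^2=O(r)$. Then $N\le e^{cr}$ eventually, and the second assertion follows. $\square$

The quadratic $F$ was chosen to keep both models analytic. The argument gives the same order $1/r$ for an infinitely differentiable, nondecreasing $F$: take $F$ convex, constant on $[-5,-3]$, and with positive second derivative on $(-3,-1]$.

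## The Monotone Case

**A Manifest Inequality**

We now drop all smoothness and all conditions on the ability distributions, retaining only the monotone homogeneity of Mokken (1971). By (2), an unbiased item has $E(U)\le0$ whenever $K(w,w')$ is opposite in sign to $w-w'$.

A simple weight with this property is $X_1'-X_1$ multiplied by any nonnegative function of $D_2,\dots,D_r$. The resulting inequality is a two-group relative of conditional association (Holland & Rosenbaum, 1986). The next theorem retains the sign property at bandwidths far below $r^{-1/2}$, the order of the standard error of measurement.

Let $\psi(x)=(\sin x/x)^{28}$, and in this section take
$$k(x)=-x\{\psi(x)+\psi(x+1)\},\qquad\varepsilon=\frac1{6\sqrt r},$$
$$\kappa(D)=h^{-1}k_\varepsilon[D/(rh)]-A_0h(Z-Z').\tag{17}$$
The transform of $k$ vanishes outside $[-28,28]$. It has 25 continuous derivatives, since $k(x)=O(|x|^{-27})$. Also $\int k=\int\psi>0$. Because $\max\{|\sin x|,|\sin(x+1)|\}\ge\sin(1/2)$,
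$$|k(x)|\ge c|x|(1+|x|)^{-28}.\tag{18}$$

**Theorem 4.** There is an absolute constant $A_0$ with the following property. For every $r$, every $h\in[r^{-3/4},1]$, and every unbiased monotone model, the weight (17) gives $E(U)\le0$.

**Proof.** By monotonicity, the coordinates of $b$ in (3) all have the sign of $w-w'$ or are zero. Each has modulus at most $1/(rh)\le r^{-1/4}$. Thus, with $x=\sum b_j$, we have $q\le r^{-1/4}|x|$ and $q\le L\le\sqrt r$. It follows that $q\varepsilon\le1/6$ and $c_0q-\varepsilon x^2/8\le12c_0^2$. Then (5) gives
$$|k_\varepsilon[b]-k_\varepsilon(x)|\le Cr^{-1/4}|x|(1+|x|)^{-25}.\tag{19}$$

Choose a small absolute constant $c_4\le1$. If $1+|x|\le c_4r^{1/12}$, then $\varepsilon x^2\le1$, and (18) shows that the right side of (19) is at most $|k_\varepsilon(x)|$. Otherwise it is at most
$$Cc_4^{-25}r^{-7/3}|x|\le A_0h^3|x|,\qquad A_0=Cc_4^{-25}.$$
Both $k_\varepsilon(x)$ and $-A_0h^3x$ are opposite in sign to $x$. In either case, therefore, $hK=k_\varepsilon[b]-A_0h^3x$ is zero or opposite in sign to $x$, and it vanishes when $x=0$. The integrand of (2) is nowhere positive. $\square$

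The inequality can be tested with a manifest critical value. Let $\Lambda$ be the smallest constant for which (17) satisfies the bound in Lemma 2 for all $D\in[-1,1]^r$. It depends only on $r$ and $h$, and (4) gives $\Lambda\le Ce^{c_0L}$. Let $\hat m$ be the largest proportion of either sample whose scores lie in a closed interval of length $h$. Put
$$\nu=\Big\{\frac{\log(8/\alpha)}{2N}\Big\}^{1/2},\qquad\hat Q=1+\frac{\hat m+2\nu}h.$$

**Corollary 4.1.** For every $r$ and $N$, and $\max(r^{-3/4},N^{-1/2})\le h\le1$, the test that rejects when
$$U>6\Lambda\hat Q\{2/(\alpha N)\}^{1/2}$$
has level $\alpha$ over all unbiased monotone models.

**Proof.** An empirical distribution function deviates from the true one by more than $\nu$ with probability at most $2e^{-2N\nu^2}=\alpha/4$ (Massart, 1990). Let $Q$ be the smallest constant admissible in Lemma 2. With probability at least $1-\alpha/2$,
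$$Q\le\hat Q\le1+Q+4\nu/h.\tag{20}$$
By Lemma 2 and Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$|U-E(U)|\le6\Lambda Q\{2/(\alpha N)\}^{1/2}.\tag{21}$$
When both events occur, Theorem 4 rules out rejection. $\square$

**Optimal Power**

**Theorem 5.** If $\log N\le\sqrt r$, then $cR\le\beta_M(r,N)\le CR$, where
$$R=\frac1{\sqrt N}+\frac1{\sqrt{r\log(e+N/r)}}.$$
The upper bound is attained by the test of Corollary 4.1. The lower bound holds for all $r$ and $N$, even if $p_1,\dots,p_r,g_0,g_1$ are known.

**Proof.** (Upper bound) Consider a regular monotone model with bias of size $\beta$. Split (2) as
$$E[\{f_0(W)-f_0(W')\}K]+E[\{f_0(W')-f_1(W')\}K].$$
Extend $f_0$ to a nondecreasing function on the line with values in $[0,1]$, so that $\int|f_0(w+\delta)-f_0(w)|\,dw\le|\delta|$. By (19), $|K|\le Ch^{-1}(1+|w-w'|/h)^{-24}+A_0h$. The first term therefore has modulus at most
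$$CB^2\int\frac{|\delta|}h\Big(1+\frac{|\delta|}h\Big)^{-24}d\delta+A_0h\le Ch.$$

For $w'$ in the focal support, regularity gives $|g_0(w'+hx)-g_0(w')|\le B^2h|x|$ for all $x$. Hence, by (19),
$$\int K(w,w')g_0(w)\,dw=g_0(w')\int k+O(h+r^{-1/4}).$$
This is at least $c$ when $r$ is large and $h$ is small, and then $E(U)\ge c\beta-Ch$. By (20), (21), and Lemma 2, the test has power $1-\alpha$ whenever
$$\beta\ge C(h+e^{c_5L}N^{-1/2}),$$
for a constant $c_5\ge1$.

Put $\lambda=\log(e+N/r)$ and
$$h=\max\{(4c_5/(r\lambda))^{1/2},N^{-1/2}\}.$$
Since $\lambda\le3\sqrt r$, we have $h\ge r^{-3/4}$. Clearly $h\le CR$. Also,
$$e^{c_5L}N^{-1/2}\le(e+N/r)^{1/4}N^{-1/2},$$
which is at most $CN^{-1/2}$ if $N\le r$, and at most $C(r\lambda)^{-1/2}$ if $N>r$. If $r$ is not large or $h$ is not small, then $R\ge c$ and the bound is trivial.

(Lower bound) In view of (9), only the second term of $R$ needs attention. Let $n=\lceil\{(r+1)\lambda\}^{1/2}\rceil$ and $a=1/(32n)$. Divide $[1/4,3/4]$ into $2n$ equal cells. On each cell place a continuous trapezoid of height $a$, flat on the middle half and zero at the ends. Its slopes have modulus at most $1/2$.

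Consider the combinations of these trapezoids, with coefficients in $[-1,1]$, that are orthogonal to all polynomials of degree less than $n$. Their coefficients form a nonempty polytope cut from a $2n$-dimensional cube by $n$ equations. At a vertex, at least $n$ coefficients equal $\pm1$. After a change of sign if necessary, we obtain a function $\varphi$ equal to $-a$ on a set of length at least $1/16$.

Both models of Lemma 3 are then regular and monotone. Moreover, $n^2\ge r$, so
$$16Ne^{-n^2/(r+1)}\int\varphi^2\le\frac{16Na^2}{e+N/r}\le1.$$
Thus $\beta_M\ge a\ge c(r\lambda)^{-1/2}$. $\square$

## Discussion

The test length needed to detect bias of order $N^{-1/2}$ depends on what is assumed and on how the anchor responses are used.

| Models | Procedures | Order of test length |
|---|---|---|
| Analytic | All | $(\log N)^2$, necessary and sufficient |
| Analytic | Total score | At least $\sqrt N$ |
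| Monotone | All | $N$, necessary and sufficient |

In the analytic case, one minus the reliability need only be of order $(\log N)^{-2}$. A total score procedure needs it to be of order $N^{-1/2}$ or smaller. Meredith and Millsap's (1992) objection to score matching is thus strengthened, since no treatment of the table of item score by total score by group can repair it.

The objection does not extend to manifest variables in general. For both classes of models, a fixed weighting of pairs reaches the required order, and exact knowledge of the anchors and the ability distributions would not improve it. This is consistent with their theorems, which concern conditioning on $Z$. The weights used here may be negative and do not condition on any variable.

Several limitations should be noted. The anchors are assumed unbiased, the items locally independent, and $W$ univariate. The detection limits concern unidirectional bias, although Theorem 1 holds for arbitrary $f_1$ and can be applied within selected focal subpopulations. The lower bounds in Theorems 2 and 5 let the studied item range over a nonparametric class and let the focal density be irregular. A correct parametric form, or a smooth focal density, may permit shorter tests.

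Finally, the theorems determine orders of magnitude. The constants in the proofs are large, especially in Theorem 4, and no simulations have been run. The test of Corollary 1.1 uses none of these constants, and its behavior at customary test lengths remains to be studied.
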